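\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Div}{div}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Auxiliary Space Preconditioning for B-Splines without the Vector Auxiliary Space: A cohomological criterion for $\bm H(\bm{curl},\Omega)$ and $\bm H(div,\Omega)$ elliptic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
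\maketitle

\begin{abstract}
Auxiliary space preconditioners for $B$-spline discretizations of the curl--curl and grad--div problems combine a smoother, a potential correction and vector Laplace problems. We ask when the vector Laplace problems can be deleted, if the smoother is the part of the operator that does not couple the parametric components. This smoother consists of scalar problems on surfaces (curl) or on curves (div). On the unit cube, the remaining preconditioner has condition number at most $2$ for curl and $3$ for div, for all knots, all degrees and all values of the zero-order coefficient $\tau>0$. On conforming multi-patch domains the answer is topological. Here we need an assumption on the knots, which uniform knots of comparable spacing satisfy independently of their common degree and smoothness. For a fixed patch layout, the condition number is uniformly bounded if and only if the dual sheets (curl) or chords (div) of the layout span the corresponding cohomology. Otherwise it is of exact order $1+\tau^{-1}$. For periodic layouts, the curl preconditioner is uniform in $\tau$ and in the number of periods if and only if the sheets span the first cohomology of the period torus. The same condition is sufficient for div.
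\end{abstract}

\section{Introduction}
{\em Isogeometric Analysis} (IgA) discretizes a partial differential equation with the splines that describe its domain \cite{HCB}. For electromagnetism and flow problems, it provides discrete de Rham complexes of any degree and smoothness \cite{BRSV}. The domain is cut into patches, each the image of a cube, and on every patch all the spaces are tensor products.

We consider the curl--curl and grad--div problems, whose common variational form is
\begin{equation}\label{eq:problem}
(Du,Dv)_{L^2(\Omega)}+\tau\,(u,v)_{L^2(\Omega)}=(f,v)_{L^2(\Omega)}\quad\text{for all }v,
\end{equation}
with $D\in\{\curl,\Div\}$ and $\tau>0$. Homogeneous essential conditions are imposed on a part $\Gamma$ of the boundary, and natural conditions on the rest.

The standard way to deal with the large kernel of $D$ is the {\em Auxiliary Space Preconditioning} (ASP) method of Hiptmair and Xu \cite{HX}; see also \cite{KV}. El Akri, Jbilou and Ratnani \cite{EJR} carried it over to splines on the unit square and cube. For $D=\curl$ their preconditioner is
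\begin{equation}\label{eq:HX}
\bm S^{-1}+\bm P(\bm H+\tau\bm M)^{-1}\bm P^T+\tau^{-1}\bm G\bm L^{-1}\bm G^T .
\end{equation}
The three terms are a point smoother, a vector Laplace problem with a transfer operator $\bm P$, and a Poisson problem for the potential. With Jacobi smoothing they obtain a bound independent of the mesh size and of $\tau$. Their computed condition numbers grow with the degree, and reach several hundreds at degree six.

The middle term of \eqref{eq:HX} is inherited from tetrahedral meshes. Unlike tetrahedral edge elements, however, spline fields come with three parametric components. This suggests a question. {\em If the smoother is the part of the operator that does not couple these components, when can the middle term be deleted?} The preconditioners to be studied are then
\begin{equation}\label{eq:B}
\bm B^1=(\bm S^1_\tau)^{-1}+\tau^{-1}\bm G\bm L^{\dagger}\bm G^T,\qquad
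\bm B^2=(\bm S^2_\tau)^{-1}+\tau^{-1}\bm C(\bm S^1_0)^{\dagger}\bm C^T .
\end{equation}
The index $1$ refers to curl and $2$ to div, $\bm C$ is the matrix of the curl, and $\dagger$ denotes the pseudo-inverse. The smoother $\bm S^1_\tau$ splits into two-dimensional scalar problems along the dual {\em sheets} of the patch layout, and $\bm S^2_\tau$ into one-dimensional problems along its {\em chords}. Thus $\bm B^1$ contains one three-dimensional scalar solve instead of four, and $\bm B^2$ contains none.

Let $\bm A^k$ be the matrix of \eqref{eq:problem}. We prove the following.
\begin{enumerate}
\item On the unit cube, with $\Gamma$ a union of faces, the spectrum of $\bm B^k\bm A^k$ lies in $[1,k+1]$ for all knots, degrees and $\tau$ (Theorem \ref{th:cube}).
\item Take a fixed conforming layout of bi-Lipschitz patches, with knots satisfying Assumption \ref{ass}. Then $\kappa(\bm B^k\bm A^k)\approx1$ if the sheets ($k=1$) or the chords ($k=2$) span $H^k(\overline\Omega,\Gamma)$, and $\kappa(\bm B^k\bm A^k)\approx1+\tau^{-1}$ if they do not (Theorem \ref{th:fixed}).
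\item Take a periodic layout of a torus, under the same assumption. If the sheets span the first cohomology of one period, both condition numbers are bounded independently of $\tau$ and of the number of patches. If they do not, $\kappa(\bm B^1\bm A^1)$ has no such bound (Theorem \ref{th:periodic}).
\end{enumerate}
For uniform knots of comparable spacing, with a common degree and smoothness, none of the constants depends on the mesh size, the degree or the smoothness.

Several earlier works are related. The pairing of a smoother with a correction in the potential space is due to Hiptmair \cite{H98}, who uses it inside multigrid; see also \cite{AFW}. Preconditioning by uncoupled components is classical in elasticity \cite{AG}. Boon \cite{Boon} avoids the nodal vector space by means of spanning trees, with robustness in the mesh size conditional on uniform stability constants for the trees. For high degrees, the regular decomposition of \cite{HP} is stable on tetrahedra up to a logarithmic factor. The solvers of \cite{BF,PKD,Qin} use a coarse level or a nodal vector space, and their robustness in the degree is assessed numerically. Multi-patch spline mass matrices for $1$-forms are treated in \cite{KLSTV}. On one cube, potentials that are stable in the degree are constructed in \cite{HL}, and the complex can be diagonalized by univariate eigenfunctions and their derivatives \cite{BF,ST}. We use this last device throughout, and the first result follows quickly from it. The main work lies in the multi-patch case, where edges of arbitrary valence destroy the tensor structure. We are not aware of an earlier analysis of \eqref{eq:B}, or of a criterion of this kind.

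Section \ref{sec:prelim} introduces layouts, the ASP method and the spline spaces. Section \ref{sec:asp} proves a discrete decomposition and derives the three results from it. Section \ref{sec:examples} tests the criterion on concrete layouts, and Section \ref{sec:concl} concludes.

\begin{remark}
The paper is theoretical and contains no numerical tests. For periodic layouts, necessity of the criterion is proved only for the curl problem.
\end{remark}

\section{Preliminaries}\label{sec:prelim}
We first describe the geometry and the smoothers. We then recall the abstract identity behind the ASP method, and finally collect the univariate spline estimates that we need.

We write $A\lesssim B$ if $A\le CB$, and $A\approx B$ if both inequalities hold. Unless stated otherwise, $C$ depends only on the constants $C_F$ and $\Lambda$ introduced below.

\subsection{Functional Spaces and Patch Layouts}
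Let $\Omega$ be a bounded Lipschitz domain in $\R^3$ or a flat torus. A {\em layout} is a partition of $\overline\Omega$ into finitely many patches $K=F_K([0,1]^3)$. Each $F_K$ preserves orientation, and $F_K$ and $F_K^{-1}$ have Lipschitz constants at most $C_F$; the unit of length is thus the patch size. Two patches are disjoint or intersect in one vertex, edge or face, whose two parametrizations differ by a symmetry of the reference cell. The set $\Gamma$ is a union of closed boundary faces, possibly empty. From now on, vertices, edges and faces are those of the layout.

Sums over faces $F$ run over the interior faces and the faces in $\Gamma$. The jump across $F$ is $[\,\cdot\,]_F$; for $F\subset\Gamma$ it is the trace. Suppose that every patch $K$ containing a vertex or an edge $e$ assigns to it a value $c_K$. The {\em average} is the arithmetic mean of these values, or zero if $e\subset\Gamma$. The {\em deviation} is $c_K$ minus the average. The patches around $e$ are connected through faces, and their number is bounded in terms of $C_F$. Hence, in any norm,
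\begin{equation}\label{eq:dev}
|\text{deviation}|^2\lesssim\sum_{F\supset e}|[c]_F|^2 .
\end{equation}

A $k$-field, $k=0,1,2,3$, is the proxy of a differential $k$-form, and $D$ stands for $\nabla$, $\curl$ or $\Div$ when $k=0,1,2$. On each patch we identify a field with its pull-back to the cube. Components $v_i$, derivatives $\partial_j$ and the $L^2$ norm $\|\cdot\|$ refer to the pull-backs. The quadratic form $a_\tau$ of \eqref{eq:problem} satisfies $a_\tau(u)\approx\|Du\|^2+\tau\|u\|^2$. Dropping the products of different components on the right gives
\[
s^1_\tau(v)=\sum_K\sum_{i\ne j}\|\partial_jv_i\|_K^2+\tau\|v\|^2,\qquad
s^2_\tau(v)=\sum_K\sum_{i}\|\partial_iv_i\|_K^2+\tau\|v\|^2 .
\]
We also set $s^0_0(\psi)=\|\nabla\psi\|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cont}
\|Dv\|^2\le(k+1)\,s^k_0(v),\qquad k=0,1,2 .
\end{equation}

A {\em sheet} is an equivalence class of edges for the relation generated by ``parallel in a patch''. A {\em chord} is an equivalence class of faces for the relation generated by ``opposite in a patch''. These notions come from hexahedral meshing \cite{MBBM}. Tangential continuity links a component of a $1$-field only to components of the same sheet. Normal continuity links a component of a $2$-field only to components of the same chord.

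For $k=1,2$, let $X^k$ be the space of $k$-fields with $s^k_1(v)<\infty$ whose tangential ($k=1$) or normal ($k=2$) jumps vanish.

\begin{lemma}\label{lem:poincare}
There is a linear map $P:X^k\to X^k\cap\ker s^k_0$ such that $\|v-Pv\|^2\le C s^k_0(v)$, where $C$ depends only on the layout.
\end{lemma}
\begin{proof}
In each component, freeze at generic values the variables that are not differentiated in $s_0^k$. For $k=1$, the resulting squares are glued into connected two-sided surfaces, which contain at most two squares per patch and direction. For $k=2$, the resulting segments are glued into curves, which contain at most eight segments per patch and direction. On each surface or curve the component, with consistent signs, is an $H^1$ function. Let $Pv$ be its mean there, or zero if the surface or curve meets $\Gamma$. Apply the Poincar\'e inequality and integrate over the frozen variables.
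\end{proof}

The proof uses only the gluing of faces. It therefore applies also to one period of a periodic layout, where a patch may be glued to itself.

\subsection{Auxiliary Space Preconditioning (ASP) Method}
We use the method in the form of an identity; see \cite{Xu,HX,PX}. The semidefinite case reduces to the definite one by factoring out the kernels.

\begin{theorem}\label{th:asp}
Let $V,W_1,\dots,W_J$ be finite-dimensional spaces, and let $\pi_i:W_i\to V$ be linear maps whose ranges span $V$. Let $b_i$ be a positive semidefinite quadratic form on $W_i$, with matrix $\bm T_i$ and with $\ker b_i\subset\ker\pi_i$. Then $\bm B=\sum_i\pi_i\bm T_i^\dagger\pi_i^T$ is positive definite, and
\[
u^T\bm B^{-1}u=\min\Big\{\sum_ib_i(w_i):\ u=\sum_i\pi_iw_i\Big\}.
\]
\end{theorem}

\subsection{IsoGeometric Spaces}
To each direction of each patch we attach a space $\Sp_i$ of continuous splines on $[0,1]$, of degree at least one. Patches sharing an edge use the same space on it. We write $\Sp'$ for the space of derivatives of $\Sp$, and $\Sp_0$ for the splines vanishing at both ends. On a patch, the scalar space is $\Sp_1\otimes\Sp_2\otimes\Sp_3$. The first component of a $1$-field lies in $\Sp_1'\otimes\Sp_2\otimes\Sp_3$, that of a $2$-field in $\Sp_1\otimes\Sp_2'\otimes\Sp_3'$, and similarly for the other components \cite{BRSV}.

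Let $W_h^k$ be the product of the patch spaces, and $V_h^k$ the subspace with vanishing scalar, tangential or normal jumps. The matrices $\bm L$, $\bm S^1_\tau$ and $\bm S^2_\tau$ of \eqref{eq:B} represent $s^0_0$, $s^1_\tau$ and $s^2_\tau$ on these subspaces. The block of $\bm S^1_\tau$ belonging to a two-sided sheet is the Kronecker product of a univariate mass matrix and a two-dimensional reaction--diffusion matrix. The block of $\bm S^2_\tau$ belonging to an untwisted chord is a Kronecker product of three univariate matrices. The map $P$ of Lemma \ref{lem:poincare} preserves $V_h^k$.

The choice $\Sp=\mathbb P_1$ gives the coarse spaces $V_c^k\subset V_h^k$. Their degrees of freedom are vertex values, edge circulations and face fluxes, and the associated interpolation $\Pi_c$ commutes with $D$. The coarse complex is the cellular cochain complex of $(\overline\Omega,\Gamma)$. We set
\[
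Z^k=\{z\in V_c^k:\ z\text{ has constant pull-back on every patch}\},\qquad k=1,2 .
\]
A basis of $Z^1$ is obtained by giving circulation one to the edges of a sheet, for each sheet that can be oriented consistently and has no edge in $\Gamma$. A basis of $Z^2$ is obtained by sending a unit flux along each chord that has no face in $\Gamma$. We say that the sheets ($k=1$) or the chords ($k=2$) {\em span the cohomology} if
\begin{equation}\tag{C$_k$}\label{eq:Ck}
\{u\in V_c^k:\ Du=0\}=Z^k+DV_c^{k-1}.
\end{equation}
Every $z\in X^k\cap\ker s_0^k$ satisfies $Dz=0$ and $\Pi_cz\in Z^k$. For $k=1$, the component $z_i$ depends only on $x_i$, and $z-\Pi_cz$ is the gradient of the continuous function $\sum_i\int_0^{x_i}(z-\Pi_cz)_i$.

We turn to the knots. For univariate functions set $\langle f,g\rangle_t=(f',g')+t(f,g)$ and $\|f\|_t^2=\langle f,f\rangle_t$. For $z\in\{0,1\}$ define
\[
N_{\Sp,z}(t)=\min\{\|f\|_t^2:\ f\in\Sp,\ f(z)=1\}.
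\]
This function is nondecreasing, and $N_{\Sp,z}(t)/t$ is nonincreasing. The trace inequality gives $N_{\Sp,z}(t)\ge\sqrt t/2$ for $t\ge1$.

\begin{assumption}\label{ass}
There are $\Lambda\ge1$ and a function $N$ on $[1,\infty)$, with $N(t)/\sqrt t$ nondecreasing and $N(t)/t$ nonincreasing, such that $\Lambda^{-1}N\le N_{\Sp,z}\le\Lambda N$ for all the spaces $\Sp$ in use and both ends $z$.
\end{assumption}

\begin{proposition}\label{prop:knots}
Assumption \ref{ass} holds in the following cases.
\begin{itemize}
\item[(i)] All spaces have the same degree and smoothness, on uniform partitions whose numbers of elements differ by a factor of at most $\rho$. Then $\Lambda=2\max(2,\rho)$.
\item[(ii)] The degrees are at most $p$, adjacent elements differ in length by a factor of at most $\rho$, and so do any two end elements of the spaces in use. Then $\Lambda$ depends only on $p$ and $\rho$.
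\end{itemize}
\end{proposition}
\begin{proof}
(i) Write $N_n$ for the function belonging to $n$ elements. If $j$ is a positive integer and $\theta=n'/(jn)\le1$, then $f\mapsto f(\theta\,\cdot)$ maps the splines with $n$ elements to those with $n'$ elements. Hence $N_{n'}(\theta^2t)\le\theta N_n(t)$. With $j=\lceil n'/n\rceil$ we get
\[
N_{n'}(t)\le\theta^{-2}N_{n'}(\theta^2t)\le\max(2,\rho)\,N_n(t).
\]
With $n'=n$ and $j=2$ we get $N_n(4t)\ge2N_n(t)$, so that $N_n(r)/\sqrt r\le2N_n(t)/\sqrt t$ for $r\le t$. Fix one $n$ and put $N(t)=\sqrt t\,\sup_{1\le r\le t}N_n(r)/\sqrt r$. This function has both monotonicity properties, and $N_n\le N\le2N_n$.

(ii) Take $N(t)=\sqrt t+h_0t$, where $h_0$ is the length of one end element. The lower bound follows from the trace inequality and an inverse estimate on the end element. For the upper bound use $(1-x/b)_+^q$, where $q$ is the degree and $b$ is a breakpoint comparable to $\max(h_0,t^{-1/2})$.
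\end{proof}

For $t\ge0$, let $\varphi_t^z$ minimize $\|f\|_t$ among the $f\in\Sp$ with $f(z)=1$ and $f(1-z)=0$. The next lemma says that the second constraint is harmless. A smooth spline cannot simply be multiplied by a cut-off function, so we use the classical polar derivative instead.

\begin{lemma}\label{lem:profile}
For every degree, every knot vector and every $t\ge1$, we have $\|\varphi_t^z\|_t^2\le CN_{\Sp,z}(t)$ with an absolute constant $C$.
\end{lemma}
\begin{proof}
Let $z=0$ and let $p$ be the degree. If $t\le p^2$, take $q=\lceil\sqrt t\,\rceil$ and note that $\|(1-x)^q\|_t^2\le3\sqrt t$.

Let $t>p^2$, and let $g$ be the minimizer defining $N_{\Sp,0}(t)$. The operator $T_bf=pf+(b-x)f'$ maps $\Sp$ into $\Sp'$, because the leading coefficients cancel. Its kernel is spanned by $(b-x)^p$, so it is onto. Thus there is $f\in\Sp$ with $T_2f=T_1g$ and $f(0)=1/2$. Put $\omega=(1-x)/(2-x)$ and $r=f-\omega g$. Then
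\[
pr+(2-x)r'=\frac{(p+1)g}{2-x},\qquad r(0)=0 .
\]
Multiplying by $r$ and integrating gives $(p+\frac12)\|r\|^2+\frac12r(1)^2\le(p+1)\|g\|\|r\|$. Consequently $\|r\|\le\frac43\|g\|$ and $r(1)^2\le Cp\|g\|^2$, and the equation gives $\|r'\|\le Cp\|g\|$. Also $\|x^p\|_t^2\le Ct/p$. The spline $2(f-r(1)x^p)$ therefore has end values $1$ and $0$, and norm at most $C\|g\|_t$.
\end{proof}

We omit $z$ from $\varphi_t^z$ when the end is clear. Under Assumption \ref{ass}, for $t\ge1$ and $f\in\Sp$,
\begin{equation}\label{eq:N}
N(t)|f(z)|^2\lesssim\|f\|_t^2,\qquad\|\varphi_t\|_t^2\lesssim N(t).
\end{equation}

We need two eigenbases. Let $(e_a)$ be an $L^2$-orthonormal basis of $\Sp$ with $(e_a',e_b')=\lambda_a\delta_{ab}$ and $e_0=1$, and write $\hat f_a=(f,e_a)$. Next fix parameters
\begin{equation}\label{eq:sigma}
(\sigma,\mu)=(0,1)\qquad\text{or}\qquad\sigma=\mu\ge1 .
\end{equation}
Let $(g_a)$ be an $L^2$-orthonormal basis of $\Sp_0$ with $\langle g_a,g_b\rangle_\sigma=\nu_a\delta_{ab}$; then $\nu_a\ge\mu$. With $f_a=\langle f,g_a\rangle_\sigma/\nu_a$ and $I_\sigma f=f(0)\varphi^0_\sigma+f(1)\varphi^1_\sigma$, we have $f=I_\sigma f+\sum_af_ag_a$. For $t\ge\mu$ and $0\le\theta\le1$, define
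\[
\Delta_tf=\sum_{\nu_a=t}f_ag_a,\qquad R_t^\theta f=I_\sigma f+\sum_{\nu_a<t}f_ag_a+\theta\Delta_tf .
\]
The operator $R_t^\theta$ preserves both end values.

\begin{lemma}\label{lem:coef}
Let Assumption \ref{ass} hold, and let $f\in\Sp$.
\begin{itemize}
\item[(i)] $\|R_t^\theta f\|_t^2\lesssim t\|f\|^2+N(t)\big(|f(0)|^2+|f(1)|^2\big)$.
\item[(ii)] If $w>0$, with $w(t)/t$ nondecreasing and $w(t)/t^2$ nonincreasing on $[1,\infty)$, then
$\sum_aw(\nu_a)|f_a|^2\lesssim\sum_aw(\lambda_a+\mu)|\hat f_a|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The function $f-R_t^\theta f$ contains only modes with $\nu_a\ge t$. By Bessel's inequality, $\|f-R_t^\theta f\|_t^2\le2\|f\|_\sigma^2$, so $R_t^\theta$ is bounded in $\|\cdot\|_t$. For $f\in\Sp_0$ we have $f_a=(f,g_a)$, so $\|R_t^\theta f\|_t^2\le2t\|f\|^2$. Apply the first bound to $b=f(0)\varphi_t^0+f(1)\varphi_t^1$ and the second to $f-b$, and use \eqref{eq:N}.

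(ii) For $w(t)=t$ this is Bessel's inequality for $\langle\cdot,\cdot\rangle_\sigma$. For $w(t)=t^2$ it is Bessel's inequality in $L^2$, since $\nu_af_a=\big(\sum_b(\lambda_b+\sigma)\hat f_be_b,g_a\big)$. Splitting $f$ into the modes with $\lambda_a+\mu\le r$ and the others, we get the claim for $w(t)=t\min(t,r)$, with constant $2$, for every $r>0$. In general, extend $w(t)/t$ linearly to $[0,1]$ with value $0$ at $0$. It is then within a factor $2$ of its least concave majorant \cite[Section 5.4]{BL}. On a bounded interval, this majorant is an integral of the functions $\min(t,r)$ against a positive measure.
\end{proof}

\section{Auxiliary Space Preconditioners}\label{sec:asp}
Subsection \ref{sec:dec} shows that, modulo potentials, only a coarse field can escape the smoother. Subsection \ref{sec:prec} then decides when the coarse fields are captured as well.

\subsection{Discrete Decompositions}\label{sec:dec}
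We start on one reference square or cube, with essential conditions on some faces. In each direction, take the orthonormal eigenfunctions $e_a$ of the constrained univariate space, with eigenvalues $\lambda_a$. The functions $e_a'/\sqrt{\lambda_a}$ with $\lambda_a>0$ form an orthonormal basis of $\Sp'$, once we add the constant, with $\lambda=0$, if both ends are constrained.

In the tensor product bases, a field has one coefficient vector $\hat u$ per multi-index. Let $\xi$ be the vector of the square roots of the corresponding eigenvalues. Then $\nabla$, $\curl$ and $\Div$ act as $\xi$, $\xi\times$ and $\xi\,\cdot$, and
\[
s^k_\mu(v)\le\tn{v}_\mu^2:=\sum(|\xi|^2+\mu)|\hat v|^2 .
\]
A univariate factor can be missing only in a direction with $\xi_i=0$. These operators therefore do not couple the components that are present with those that are missing.

\begin{lemma}\label{lem:local}
Let $d\in\{2,3\}$ and $1\le k\le d-1$, and let $u$ be a spline $k$-field on $(0,1)^d$ with arbitrary knots.
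\begin{itemize}
\item[(i)] There is a splitting $u=v+D\psi$, respecting the boundary conditions, such that $s^k_\tau(v)+\tau s_0^{k-1}(\psi)\le\|Du\|^2+\tau\|u\|^2$ for all $\tau\ge0$. If all faces or no faces are essential, then $\tn{v}_1^2\le2\|Du\|^2$.
\item[(ii)] If no face is essential and $\mu\ge1$, there is a splitting $u=v+D\psi$ such that $\tn{v}_\mu^2\le\|Du\|^2+2\mu\|u\|^2$ and $\tn{\psi}_\mu^2\le2\|u\|^2$. For $\mu=1$ it is the splitting of (i).
\end{itemize}
\end{lemma}
\begin{proof}
For $\xi\neq0$, split $\hat u$ into its parts parallel and orthogonal to $\xi$. This gives an orthogonal sum $\hat u=\hat v+D\hat\psi$ with $|D\hat u|=|\xi||\hat v|$ and $|D\hat\psi|=|\xi||\hat\psi|$, where we take $\hat\psi\perp\xi$ if $k=2$. For (i), use this whenever $\xi\ne0$. For (ii), use it when $|\xi|^2>\mu$. For the remaining modes put $\hat v=\hat u$ and $\hat\psi=0$. The estimates follow mode by mode. If all faces or no faces are essential, then $|\xi|\ge\pi$ for every mode of a $k$-field, which gives the last claim of each part.
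\end{proof}

Assumption \ref{ass} is in force for the rest of this subsection. We shall apply part (ii) on each patch, and then repair the jumps of the potential.

Consider a face $x_3=z$ and put $t_{ab}=\lambda_a+\lambda_b+\mu$. Let $\hat f_{ab}$ be the coefficients of the scalar, tangential or normal trace of a field $f$. Applying \eqref{eq:N} in $x_3$ with $t=t_{ab}$ gives
\begin{equation}\label{eq:trace}
\sum_{a,b}N(t_{ab})|\hat f_{ab}|^2\lesssim\tn{f}_\mu^2 .
\end{equation}
Two patches sharing the face have the same tangential eigenspaces, so \eqref{eq:trace} also bounds jumps. For $j\in\Sp_1\otimes\Sp_2$ we set
\[
|j|_\mu^2=\sum_{a,b}t_{ab}N(t_{ab})|\hat j_{ab}|^2 .
\]
On a patch, $I_\sigma$ denotes $I_\sigma\otimes I_\sigma\otimes I_\sigma$.

\begin{lemma}[Repair of a scalar potential]\label{lem:scalar}
Let $(\sigma,\mu)$ be as in \eqref{eq:sigma}. For every $j\in\Sp_1\otimes\Sp_2$ and every corner $V$ of the face,
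\begin{equation}\label{eq:vertex}
\mu^{-1}N(\mu)^3|j(V)|^2\lesssim|j|_\mu^2 .
\end{equation}
For every $\psi\in W_h^0$, with jumps $j_F$, there is $\chi\in W_h^0$ such that
\[
\psi-I_\sigma\psi-\chi\in V_h^0,\qquad s^1_\mu(\nabla\chi)\lesssim\sum_F|j_F|_\mu^2 .
\]
If $\sigma=0$, then $j_F$ may be replaced in this bound by $j_F-\bar j_F$, where $\bar j_F$ is its mean.
\end{lemma}
\begin{proof}
{\em Step 1: estimates on one face.} Let $\hat j_a=(j,e_a)\in\Sp_2$. By \eqref{eq:N}, $N(\lambda_a+\mu)|\hat j_a(z)|^2\lesssim\sum_bt_{ab}|\hat j_{ab}|^2$. Hence
\begin{equation}\label{eq:edge}
\sum_aN(\lambda_a+\mu)^2|\hat j_a(z)|^2\lesssim|j|_\mu^2 .
\end{equation}
Since $N(t)^2/t$ is nondecreasing, the left side is at least $\mu^{-1}N(\mu)^2\|j(\cdot,z)\|_\mu^2$. A second use of \eqref{eq:N} proves \eqref{eq:vertex}.

Now let $j_a\in\Sp_2$ be the coefficient of $g_a(x_1)$ in $j$. Both $w(t)=tN(t)$ and $w(t)=N(t)^2$ are admissible in Lemma \ref{lem:coef}(ii). With \eqref{eq:edge}, this yields
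\begin{equation}\label{eq:dir}
\sum_aN(\nu_a)\Big(\nu_a\|j_a\|^2+N(\nu_a)\big(|j_a(0)|^2+|j_a(1)|^2\big)\Big)\lesssim|j|_\mu^2 .
\end{equation}
If $\sigma=0$, the left side does not change when a constant is subtracted from $j$.

{\em Step 2: splitting by the largest eigenvalue.} Let $t$ run through the finite set of all eigenvalues $\nu_a$ of all the spaces. On each patch define
\[
\psi_{1,t}=\int_0^1(\Delta_t\otimes R_t^\theta\otimes R_t^\theta)\psi\,d\theta ,
\]
and define $\psi_{2,t}$ and $\psi_{3,t}$ by moving $\Delta_t$ to the other directions. The sum of the three integrands is the $\theta$-derivative of $(R_t^\theta)^{\otimes3}\psi$. By telescoping, $\psi-I_\sigma\psi=\sum_{i,t}\psi_{i,t}$.

The piece $\psi_{i,t}$ vanishes on the faces normal to $x_i$. Let $F$ be a face parallel to $x_i$. On the other side of $F$, take the piece belonging to the same direction of $F$. Since $R_t^\theta$ preserves end values, the jump between these two pieces is
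\[
J_{F,i,t}=\int_0^1(\Delta_t\otimes R_t^\theta)j_F\,d\theta .
\]
Let $\|\cdot\|_{*}$ be the tensor product norm which is the $L^2$ norm in the direction $i$ and $\|\cdot\|_t$ in each remaining direction of the face or patch. Lemma \ref{lem:coef}(i) and \eqref{eq:dir} give
\begin{equation}\label{eq:J}
\sum_tN(t)\|J_{F,i,t}\|_*^2\lesssim|j_F|_\mu^2 .
\end{equation}

{\em Step 3: gluing at a fixed $t$.} Let $e$ be an edge. In each patch containing $e$, take the piece $\psi_{i,t}$ with $x_i$ parallel to $e$, and let $c$ be the deviation of its trace on $e$. By \eqref{eq:dev} and \eqref{eq:N}, $N(t)\|c\|^2\lesssim\sum_{F\supset e}\|J_{F,i,t}\|_*^2$. Subtract $c\otimes\varphi_t\otimes\varphi_t$ from the piece. This function has squared $*$-norm $\lesssim N(t)^2\|c\|^2$, and its face traces have squared $*$-norm $\lesssim N(t)\|c\|^2$.

When this has been done for all edges, each remaining jump $J'$ vanishes on the boundary of its face. Remove it by subtracting $\pm J'\otimes\varphi_t$ in one adjacent patch. This function vanishes on the other five faces, and its squared $*$-norm is $\lesssim N(t)\|J'\|_*^2$.

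Let $\chi_{i,t}$ be the total amount subtracted from $\psi_{i,t}$. In the direction $i$, it lies in the range of $\Delta_t$. Moreover $\sum_i(\psi_{i,t}-\chi_{i,t})\in V_h^0$, and
\begin{equation}\label{eq:chi}
\sum_{K,i}\|\chi_{i,t}\|_*^2\lesssim N(t)\sum_{F,i}\|J_{F,i,t}\|_*^2 .
\end{equation}

{\em Step 4: summation.} Put $\chi=\sum_{i,t}\chi_{i,t}$. The ranges of the different $\Delta_t$ are orthogonal both in $L^2$ and for the $H^1$ seminorm. For fixed $K$ and $i$, the fields $\nabla\chi_{i,t}$ are therefore $s^1_\mu$-orthogonal. On the range of $\Delta_t$ we have $\|f'\|^2\le t\|f\|^2$, and $\mu\le t$. Since $s^1_\mu(\nabla\,\cdot)$ contains no pure second derivative, it follows that $s^1_\mu(\nabla\chi_{i,t})\lesssim\|\chi_{i,t}\|_*^2$ on each patch. We conclude by \eqref{eq:chi} and \eqref{eq:J}.
\end{proof}

\begin{lemma}[Repair of a vector potential]\label{lem:vector}
Let $\tau\ge1$ and $u\in V_h^2$. Let $u=v+\curl\psi$ be the patchwise splitting of Lemma \ref{lem:local}(ii) with $\mu=\tau$. There is $\chi\in W_h^1$ such that $\psi-\chi\in V_h^1$ and $s^2_\tau(\curl\chi)\lesssim a_\tau(u)$.
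\end{lemma}
\begin{proof}
On a face $F$ normal to $x_3$, let $\eta=(\eta_1,\eta_2)$ be the tangential jump of $\psi$. As $u$ has no normal jump, $\gamma:=\partial_1\eta_2-\partial_2\eta_1=-[v_3]_F$. Let $E_F$ be the energy of $u$ on the patches adjacent to $F$. By \eqref{eq:trace},
\begin{equation}\label{eq:eta}
\tau\sum_{a,b}N(t_{ab})|\hat\eta_{ab}|^2+N(\tau)\|\gamma\|^2\lesssim E_F .
\end{equation}
Expand in $x_1$ only. The coefficients satisfy $\partial_2\hat\eta_{1,a}=\sqrt{\lambda_a}\,\hat\eta_{2,a}-\hat\gamma_a$. With $t=\lambda_a+\tau$, estimate \eqref{eq:N} gives
\[
N(t)|\hat\eta_{1,a}(z)|^2\lesssim t\|\hat\eta_a\|^2+\|\hat\gamma_a\|^2 .
\]
Multiply by $N(\tau)^2/N(t)$, which is at most $N(\tau)$ and at most $\tau N(t)/t$. Summing over $a$ and using \eqref{eq:eta}, we obtain the edge estimate
\begin{equation}\label{eq:etaedge}
N(\tau)^2\|\eta_1(\cdot,z)\|^2\lesssim E_F .
\end{equation}
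The same holds for $\eta_2(z,\cdot)$.

Let $e$ be an edge, parallel to $x_1$ say, and let $c$ be the deviation of the tangential trace of $\psi$ on $e$. Subtract from $\psi$ the field $(c\otimes\varphi_\tau\otimes\varphi_\tau,0,0)$. Its curl is $(0,\,c\otimes\varphi_\tau\otimes\varphi_\tau',\,-c\otimes\varphi_\tau'\otimes\varphi_\tau)$, on which $s^2_\tau\lesssim N(\tau)^2\|c\|^2$. By \eqref{eq:dev} and \eqref{eq:etaedge}, the sum of these quantities over all edges and patches is $\lesssim a_\tau(u)$.

The new jumps $\eta'$ have zero tangential component on $\partial F$. By \eqref{eq:eta} and \eqref{eq:N},
\[
N(\tau)\sum_F\big(\|\curl\eta'\|^2+\tau\|\eta'\|^2\big)\lesssim a_\tau(u).
\]
Apply Lemma \ref{lem:local}(i) on $F$, with all sides essential. It gives $\eta'=\tilde\eta+\nabla\zeta$ with $s^1_\tau(\tilde\eta)\le\|\curl\eta'\|^2+\tau\|\eta'\|^2$. In one adjacent patch, subtract with the appropriate sign the field
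\[
(\tilde\eta_1\otimes\varphi_\tau,\ \tilde\eta_2\otimes\varphi_\tau,\ 0)+\nabla(\zeta\otimes\varphi_\tau).
\]
Its tangential trace is $\eta'$ on $F$ and zero on the other faces. Its curl is $(-\tilde\eta_2\otimes\varphi_\tau',\ \tilde\eta_1\otimes\varphi_\tau',\ \curl\tilde\eta\otimes\varphi_\tau)$, on which $s^2_\tau\lesssim N(\tau)s^1_\tau(\tilde\eta)$. Let $\chi$ be the sum of all the subtracted fields.
\end{proof}

We can now state the decomposition which takes the place of the Hiptmair--Xu decomposition. Its constants do not depend on the number of patches.

\begin{theorem}[Componentwise decomposition]\label{th:dec}
Let Assumption \ref{ass} hold, and let $k\in\{1,2\}$ and $u\in V_h^k$.
\begin{itemize}
\item[(a)] For $\tau\ge1$, there are $w\in V_h^k$ and $\phi\in V_h^{k-1}$ with $u=w+D\phi$ and $s^k_\tau(w)\lesssim a_\tau(u)$.
\item[(b)] There are $w\in V_h^k$, $u_c\in V_c^k$ and $\phi\in V_h^{k-1}$ with $u=w+u_c+D\phi$ and
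\[
s^k_1(w)+\|Du_c\|^2\lesssim\|Du\|^2,\qquad\|u_c\|\lesssim\|u\|+\|Du\| .
\]
\end{itemize}
\end{theorem}
\begin{proof}
{\em The case $k=1$.} Take $\sigma=\mu=\tau$ for (a), and $(\sigma,\mu)=(0,1)$ for (b). Split $u=v+\nabla\psi$ on each patch by Lemma \ref{lem:local}(ii). The tangential gradient of $j_F=[\psi]_F$ is minus the tangential jump of $v$. Hence \eqref{eq:trace} gives
\[
\sum_F\sum_{a,b}(\lambda_a+\lambda_b)N(t_{ab})|\hat j_{F,ab}|^2\lesssim\sum_K\tn{v}_\mu^2,\qquad
\sum_F\sum_{a,b}N(t_{ab})|\hat j_{F,ab}|^2\lesssim\sum_K\tn{\psi}_\mu^2 .
\]
It follows that
\begin{equation}\label{eq:jumps}
\sum_F|j_F|_\mu^2\lesssim a_\mu(u),\qquad\text{and}\qquad\sum_F|j_F-\bar j_F|_1^2\lesssim\|\curl u\|^2\quad\text{if }\mu=1 .
\end{equation}
Take $\chi$ from Lemma \ref{lem:scalar}. On each patch, let $\ell$ be the combination of the eight functions $\varphi_\sigma\otimes\varphi_\sigma\otimes\varphi_\sigma$ whose vertex values are the deviations of those of $\psi$. Then $I_\sigma\psi-\ell\in V_h^0$, so that
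\[
\phi=\psi-\chi-\ell\in V_h^0,\qquad u=(v+\nabla\chi+\nabla\ell)+\nabla\phi .
\]
In case (a), \eqref{eq:N} gives $s^1_\tau(\nabla(\varphi_\tau\otimes\varphi_\tau\otimes\varphi_\tau))\lesssim\tau^{-1}N(\tau)^3$. By \eqref{eq:dev}, \eqref{eq:vertex} and \eqref{eq:jumps}, we get $s^1_\tau(\nabla\ell)\lesssim a_\tau(u)$. So $w=v+\nabla\chi+\nabla\ell$ has the required bound.

In case (b), $\ell$ is patchwise trilinear and $N(1)\approx1$. The same estimates give $\|\nabla\ell\|^2\lesssim a_1(u)$. Let $u_c\in V_c^1$ have as circulations the averages of those of $\nabla\ell$. Across a face $F$, the circulation of $\nabla\ell$ along an edge $VV'$ jumps by $j_F(V')-j_F(V)$, which does not depend on $\bar j_F$. So \eqref{eq:dev}, \eqref{eq:vertex} and the second bound in \eqref{eq:jumps} give $s^1_1(\nabla\ell-u_c)\lesssim\|\curl u\|^2$. This bounds $\|u_c\|$ and $\|\curl u_c\|$ as required. By Lemmas \ref{lem:local} and \ref{lem:scalar}, $s^1_1(v+\nabla\chi)\lesssim\|\curl u\|^2$. We take $w=v+\nabla\chi+\nabla\ell-u_c$.

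{\em The case $k=2$.} Part (a) follows from Lemma \ref{lem:vector}, with $w=v+\curl\chi$ and $\phi=\psi-\chi$.

For (b), use (a) with $\tau=1$ to write $u=w'+\curl\phi'$, and put $u_c=\Pi_cw'$. The form $s^2_1$ controls the face fluxes, so $\|u_c\|^2\lesssim a_1(u)$. On each patch, $\Div u_c$ is the mean of $\Div u$. Thus $f=\Div(u-u_c)$ has mean zero there. In the bases with all faces essential, put $\hat w=\xi\hat f/|\xi|^2$. This defines $w\in V_h^2$ with zero normal traces, $\Div w=f$ and $s^2_1(w)\le2\|f\|^2$.

It remains to see that $y=w'-u_c-w$ lies in $\curl V_h^1$. This field is divergence free and has zero flux through every face. By the two-dimensional version of the formula for $\hat w$, its normal trace on a face is the curl of a spline field with zero tangential component on the boundary of the face. Extend these fields linearly into the adjacent patches and subtract their curls from $y$. The remainder is divergence free and has zero normal traces. By Lemma \ref{lem:local}(i), on each patch it is the curl of a field with zero tangential traces.
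\end{proof}

\begin{corollary}\label{cor:reduction}
Let Assumption \ref{ass} hold, and let $k\in\{1,2\}$, $0\le\tau\le1$ and $\beta\ge1$. Suppose that for every $u_c\in V_c^k$ there is $v_c\in u_c+DV_c^{k-1}$ with $s^k_\tau(v_c)\le\beta a_\tau(u_c)$. Then every $u\in V_h^k$ can be written $u=v+D\phi$, with $v\in V_h^k$, $\phi\in V_h^{k-1}$ and
\[
s^k_\tau(v)+\tau\|D\phi\|^2\lesssim\beta\,a_\tau(u).
\]
For $\tau\ge1$ the conclusion holds with $\beta=1$, without the hypothesis on $V_c^k$.
\end{corollary}
\begin{proof}
For $\tau\le1$, part (b) gives $a_\tau(u_c)\lesssim a_\tau(u)$, and we take $v=w+v_c$. For $\tau\ge1$, use part (a). In both cases $\tau\|D\phi\|^2\le2\tau\|u\|^2+2s^k_\tau(v)$.
\end{proof}

\subsection{Auxiliary Space Preconditioners}\label{sec:prec}
By \eqref{eq:cont}, Theorem \ref{th:asp} applies to \eqref{eq:B}. The extreme eigenvalues of $\bm B^k\bm A^k$ are the extreme values of $a_\tau(u)/b_\tau(u)$, where
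\[
b_\tau(u)=\min\{s^k_\tau(v)+\tau s_0^{k-1}(\phi):\ u=v+D\phi,\ v\in V_h^k,\ \phi\in V_h^{k-1}\}.
\]
Again by \eqref{eq:cont}, $a_\tau\lesssim b_\tau$. If $V_c^k\neq0$, a single coarse basis function $u$ satisfies $b_\tau(u)\le s^k_\tau(u)\lesssim1+\tau\lesssim a_\tau(u)$. Hence
\begin{equation}\label{eq:lmax}
\lambda_{\max}(\bm B^k\bm A^k)\lesssim1,\qquad\text{and}\qquad\lambda_{\max}(\bm B^k\bm A^k)\approx1\quad\text{if }V_c^k\ne0 .
\end{equation}

\subsubsection{The case of the unit cube}
\begin{theorem}\label{th:cube}
Let $\Omega=(0,1)^3$ be a single patch with the identity parametrization, and let $\Gamma$ be any union of faces. For all knot vectors, all degrees and all $\tau>0$, the spectrum of $\bm B^k\bm A^k$ lies in $[1,k+1]$, $k=1,2$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:local}(i) says that $b_\tau\le a_\tau$, which is the lower bound. For the upper bound use $L^2$-orthonormal bases, so that $\bm A^k=\bm A_0+\tau\bm I$. Let $\bm Q$ be the orthogonal projector onto $DV_h^{k-1}$; then $\bm A_0\bm Q=0$. By \eqref{eq:cont}, the second term of $\bm B^k$ is at most $k\tau^{-1}\bm Q$, and
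\[
(\bm S^k_\tau)^{-1}\le\Big(\frac{\bm A_0}{k+1}+\tau\bm I\Big)^{-1}\le\tau^{-1}\bm Q+(k+1)(\bm A^k)^{-1}(\bm I-\bm Q).
\]
Adding the two bounds gives $\bm B^k\le(k+1)(\bm A^k)^{-1}$.
\end{proof}

On the unit square, the same proof gives the interval $[1,2]$ for the curl problem, and hence by rotation for the div problem.

\subsubsection{The case of a fixed layout}
\begin{theorem}\label{th:fixed}
Fix a layout and $\Gamma$, let Assumption \ref{ass} hold, and let $k\in\{1,2\}$. For all $\tau>0$,
\[
\kappa(\bm B^k\bm A^k)\approx
\begin{cases}
1&\text{if \eqref{eq:Ck} holds},\\
1+\tau^{-1}&\text{otherwise}.
\end{cases}
\]
The constants depend only on the layout, $\Gamma$ and $\Lambda$.
\end{theorem}
\begin{proof}
In this proof, constants may depend on the layout and $\Gamma$.

{\em Upper bounds.} Fix a direct sum $V_c^k=U^k\oplus Y^k\oplus DV_c^{k-1}$ whose last two terms make up the kernel of $D$. If \eqref{eq:Ck} holds, choose $Y^k\subset Z^k$. Let $u_1$ and $y$ be the first two components of $u_c\in V_c^k$. By equivalence of norms, $s^k_1(u_1)\lesssim\|Du_c\|^2$ and $s^k_1(y)\lesssim\|u_c\|^2$. Under \eqref{eq:Ck} we also have $s^k_\tau(y)=\tau\|y\|^2$. So Corollary \ref{cor:reduction} applies with $v_c=u_1+y$. It gives $\beta\lesssim1$ under \eqref{eq:Ck}, and $\beta\lesssim1+\tau^{-1}$ in general.

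For $k=1$ we have $s^0_0(\phi)=\|\nabla\phi\|^2$. For $k=2$, apply Theorem \ref{th:dec}(b) to the potential $\phi\in V_h^1$, and keep only $w$ and the $U^1$ component of the coarse part. This gives $\phi'$ with $\curl\phi'=\curl\phi$ and $s^1_0(\phi')\lesssim\|\curl\phi\|^2$. In both cases $b_\tau\lesssim\beta a_\tau$, and we conclude by \eqref{eq:lmax}.

{\em Lower bound.} Suppose that \eqref{eq:Ck} fails. Then there are $u_*\in V_c^k$ with $Du_*=0$ and a linear functional $l$ on $V_c^k$ such that $l(u_*)=1$ and $l=0$ on $Z^k+DV_c^{k-1}$.

Let $y\in V_h^k$ satisfy $Dy=0$. Theorem \ref{th:dec}(b) gives $y=y_c+D\phi$ with $\|y_c\|\lesssim\|y\|$. Hence $|l(\Pi_cy)|=|l(y_c)|\lesssim\|y\|$.

Now let $u_*=v+D\phi$ be any splitting. Then $Dv=0$ and $l(\Pi_cv)=1$. With $P$ from Lemma \ref{lem:poincare}, we have $DPv=0$ and $\Pi_cPv\in Z^k$. Therefore
\[
1=l\big(\Pi_c(v-Pv)\big)\lesssim\|v-Pv\|\lesssim s^k_0(v)^{1/2}.
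\]
Thus $b_\tau(u_*)\gtrsim1$, whereas $a_\tau(u_*)\lesssim\tau$. By \eqref{eq:lmax}, $\kappa(\bm B^k\bm A^k)\gtrsim\tau^{-1}$.
\end{proof}

\subsubsection{The case of a periodic layout}
We now let the number of patches grow. Fix a layout of $\R^3$ which is invariant under $\Z^3$, with finitely many patches per period. Let $\Omega=\R^3/m\Z^3$ and $\Gamma=\emptyset$, with $m$ large enough for the quotient to be a layout. The spline spaces need not be periodic.

The cohomology class of a closed field on the period torus $T=\R^3/\Z^3$ is given by its mean value in physical coordinates. Let $\mathcal M\subset\R^3$ be the space of mean values of the $\Z^3$-periodic fields in $Z^1$. The sheets span $H^1(T)$ exactly when $\mathcal M=\R^3$.

\begin{theorem}\label{th:periodic}
Let Assumption \ref{ass} hold. The following estimates have constants depending only on the periodic layout and $\Lambda$, and in particular not on $m$.
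\begin{itemize}
\item[(i)] If $\mathcal M=\R^3$, then $\kappa(\bm B^k\bm A^k)\lesssim1$ for $k=1,2$ and all $\tau>0$.
\item[(ii)] If $\mathcal M\neq\R^3$, then $\kappa(\bm B^1\bm A^1)\approx1+\tau^{-1}$ for all $\tau\ge m^{-2}$.
\end{itemize}
\end{theorem}
\begin{proof}
In this proof, constants may depend on the periodic layout, and ``periodic'' means $\Z^3$-periodic.

(i) The cross product of two periodic fields in $Z^1$ lies in $Z^2$, and its mean is the cross product of their means. So, for $k=1$ and $k=2$, every periodic closed coarse field is a periodic field in $Z^k$ plus $D$ of a periodic coarse field. We claim that every $u_c\in V_c^k$ admits $v_c\in u_c+DV_c^{k-1}$ with
\begin{equation}\label{eq:claim}
s^k_0(v_c)\lesssim\|Du_c\|^2,\qquad\|v_c\|\lesssim\|u_c\| .
\end{equation}
Granting this, Corollary \ref{cor:reduction} applies with $\beta\lesssim1$. For $k=2$, apply it once more to the potential, with $k=1$ and $\tau=0$. This gives $b_\tau\lesssim a_\tau$, and (i) follows.

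To prove \eqref{eq:claim}, we compare the layout with the unit cubic grid. Their cellular chain complexes are two finitely generated free resolutions of $\R$ over the group ring of $\Z^3$. Any two such resolutions are chain homotopy equivalent \cite[Chapter I, Section 7]{Brown}. Dualizing, we get a cochain map $\alpha'$ from the layout to the grid, a cochain map $\alpha$ in the other direction, and an operator $H$ such that
\[
\mathrm{Id}-\alpha\alpha'=DH+HD .
\]
All three commute with integer translations and have finite range. They therefore act on the cochains of $\Omega$, with $\ell^2$ norms bounded independently of $m$.

On the grid, the discrete Fourier transform gives the Helmholtz splitting $\alpha'u_c=q+Dr$, with
\[
\|q\|\le\|\alpha'u_c\|,\qquad\sum_{j=1}^3\|\delta_jq\|^2=\|Dq\|^2\lesssim\|Du_c\|^2 ,
\]
where $\delta_j$ is the unit difference in direction $j$. We regard $q$ as a function of $n\in\Z^3$ with values in $\R^3$.

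A constant grid cochain $c\in\R^3$ is closed and periodic, and so is $\alpha c$. Hence $\alpha c=z(c)+D\gamma(c)$, where $z(c)\in Z^k$ and $\gamma(c)$ are periodic and linear in $c$. Choose one $(k-1)$-cell in each translation class. Let $\mathcal Gq$ agree with $\gamma(q(n))$ on the translates by $n$ of the chosen cells. The operator $\alpha-D\mathcal G$ has finite range, commutes with translations, and maps a constant $c$ to $z(c)$.

On a patch near $n$, the field $(\alpha-D\mathcal G)q$ therefore differs from $z(q(n))$ by a bounded combination of nearby differences of $q$. Since $z(q(n))$ has constant pull-back, we get $s^k_0((\alpha-D\mathcal G)q)\lesssim\sum_j\|\delta_jq\|^2$. So $v_c=(\alpha-D\mathcal G)q+HDu_c$ satisfies \eqref{eq:claim}, and $u_c-v_c=D(\alpha r+Hu_c+\mathcal Gq)$.

(ii) The upper bound follows from Corollary \ref{cor:reduction} with $v_c=u_c$. For the lower bound we may assume that $\tau$ is smaller than a fixed constant.

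The periodic fields in $Z^1$ have a basis with circulations $0,\pm1$. Their mean values are vectors of circulations along closed edge paths in $T$, so $\mathcal M$ is spanned by integer vectors. Choose nonzero $b,n\in\Z^3$ with $b\perp\mathcal M$ and $n\perp b$. In physical coordinates, put
\[
f(x)=\sin(2\pi\varepsilon\,n\cdot x),\qquad\varepsilon=\lceil m\sqrt\tau\,\rceil/m\le2\sqrt\tau .
\]
The field $fb$ is well defined on $\Omega$ and divergence free.

For $v\in V_h^1$, let $y$ be the sum of the $m^3$ integer translates of $fv$. It belongs to the space $X^1$ of $T$. The field $Py$ differs from a periodic field in $Z^1$ by the gradient of a periodic function, so $\int_Tb\cdot Py=0$. Lemma \ref{lem:poincare} on $T$ and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:blind}
\Big|\int_\Omega f\,b\cdot v\Big|^2=\Big|\int_Tb\cdot(y-Py)\Big|^2\lesssim m^3s^1_0(fv)\lesssim m^3s^1_\tau(v).
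\end{equation}

Let $u\in V_c^1$ have circulation $f(V)\,b\cdot(V'-V)$ on each edge $VV'$, for a fixed choice of orientations. Let $\zeta$ be the coarse nodal interpolant of $b\cdot x$ on $\R^3$. On each patch, $u$ is a constant multiple of $\nabla\zeta$ plus a coarse field of size $O(\varepsilon)$, and $u=f\nabla\zeta+O(\varepsilon)$. Hence $a_\tau(u)\lesssim\tau m^3$. Since $\zeta-b\cdot x$ is periodic and $f^2b$ is divergence free,
\[
\int_\Omega f\,b\cdot u=\int_\Omega f^2\,b\cdot\nabla\zeta+O(\varepsilon m^3)=\big(\tfrac12|b|^2+O(\varepsilon)\big)m^3 .
\]
If $u=v+\nabla\phi$, then $v$ has the same integral against $fb$. For small $\tau$, estimate \eqref{eq:blind} forces $s^1_\tau(v)\gtrsim m^3$. So $a_\tau(u)\lesssim\tau\,b_\tau(u)$, and we conclude by \eqref{eq:lmax}.
\end{proof}

\begin{remark}
When the criterion fails, one may add to $\bm B^k$ an exact solve on $V_c^k$. Under Assumption \ref{ass}, the condition number is then bounded in terms of $C_F$ and $\Lambda$ alone, on every layout. This follows from Theorems \ref{th:asp} and \ref{th:dec}. For $k=2$, apply Theorem \ref{th:dec}(b) also to the potential, and assign the curl of its coarse part to $V_c^2$.
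\end{remark}

\section{Examples}\label{sec:examples}
Both criteria are rank conditions on matrices whose size is governed by the number of patches, in the domain or in one period. They can often be checked by inspection. Assumption \ref{ass} is understood throughout this section.

\subsection{Layouts that satisfy the criterion}
Suppose that $\overline\Omega$ is a topological ball, and that $\Gamma=\emptyset$ or $\Gamma=\partial\Omega$. The cohomology vanishes for $k=1,2$, so \eqref{eq:Ck} holds for every layout, whatever the valences of its edges.

Next, let $\Omega$ be a solid torus obtained by revolving a quadrilateral layout of a disc. For $\Gamma=\emptyset$, the only relevant class lies in degree one, and a cross-sectional sheet represents it. For $\Gamma=\partial\Omega$, it lies in degree two, and a closed chord represents it. Both preconditioners are uniform in both cases.

For a periodic layout, taking potentials shows that $\mathcal M=\R^3$ exactly when there is a continuous map $\R^3\to\R^3$ that commutes with integer translations and is affine in the reference coordinates of each patch. The map need not be injective. For a layout by affinely parametrized parallelepipeds, the identity works. If each unit cube is split into an inner cube and six frusta, one can expand the inner cube and flatten the frusta. Theorem \ref{th:periodic}(i) applies to both.

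\subsection{Layouts that violate the criterion}
Take a tetrahedral mesh, split each tetrahedron into four hexahedra, and let $\Gamma=\emptyset$. The vertices of this layout are the barycentres of the simplices. Each edge joins a simplex to the simplex obtained by adding one vertex $A$, and parallel edges add the same $A$. The field of the corresponding sheet is the gradient of the coarse function that equals one at the barycentres of the simplices containing $A$, and zero at the others. Thus $Z^1$ consists of gradients.

On a solid torus with such a layout, $\kappa(\bm B^1\bm A^1)\approx1+\tau^{-1}$, whereas the revolved layout of the same domain gives a bounded condition number. The criterion is therefore a property of the layout, and not only of the domain.

For a periodic layout of this kind, $\mathcal M=\{0\}$. The problem with coefficient one on the unit torus, divided into $m^3$ periods, corresponds after scaling to $\tau=m^{-2}$. Theorem \ref{th:periodic}(ii) then gives $\kappa(\bm B^1\bm A^1)\approx m^2$.

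\section{Conclusions}\label{sec:concl}
We have determined when the vector auxiliary space can be removed from the spline ASP preconditioner in exchange for a componentwise smoother. On the unit cube it can always be removed, with condition numbers at most $2$ and $3$. On a fixed multi-patch layout satisfying Assumption \ref{ass}, it can be removed exactly when the sheets or chords span the cohomology. For the curl problem on periodic layouts, the same condition on one period decides whether the bound is independent of the number of patches.

Three questions remain. The first is whether $\mathcal M=\R^3$ is also necessary for the div problem. The second is whether Assumption \ref{ass} holds independently of the degree for knots that are only quasi-uniform. The third is how the constants behave in computations on layouts with extraordinary edges.

\end{document}
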